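# LIMIT BEHAVIOR UNDER IMPRECISE PERCEPTIONS: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Vega-Redondo [1992] makes three assertions: limit actions are status-quo optimal; a myopic agent can end at any such action; and a far-sighted agent in a regular environment ends exactly at the true optima. I take its learning axioms to apply at every perception. On the original space of outcome functions, a one-paragraph argument then shows that any single action reveals the whole function. This proves the first and third assertions for every optimal path, and shows that the second is false. For separable restricted families of functions, all three can fail. There I prove an almost-sure version, with a modified regularity condition and an extra hypothesis for the myopic case.

## 1. INTRODUCTION

Vega-Redondo [1992], henceforth VR, studies an agent who perceives untried actions imprecisely and refines her perceptions by a rule that need not be Bayesian. Let $\eta^*$ be the set of her possible limit actions, $X^*$ the set of status-quo optimal actions, and $X^{**}$ the set of truly optimal ones. His main result (VR, Theorem 2) asserts that $\eta^*\subseteq X^*$, and that:

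(i) $\eta^*=X^*$ if the discount factor $\delta$ is zero;

(ii) $\eta^*=X^{**}$ if $\delta>0$ and his condition (R) holds, that is, all payoff functions are continuously differentiable and quasi-concave, and the choice set is a smooth manifold.

The original argument passes through the convergence of perceptions, a convexity lemma, a submartingale limit and a three-stage experiment. This paper revisits it in two settings.

The first includes VR's own space of functions and the subspace singled out by (R). Here one perturbation of the agent's perception replaces all of those steps (Theorem A). It proves the inclusion and (ii) with no exceptional paths, and (ii) needs neither (R) nor $\delta>0$. It also shows that (i) fails whenever $X^*\neq X^{**}$.

The second setting allows any separable Borel family of functions. This is of interest because VR's Example 1 uses a restricted family. Examples 1 to 3 below show that none of the three assertions holds as written in this generality, so Theorem B is narrower than the original statement. It holds almost surely and modifies (R). For (i), it also assumes that repeating the status quo teaches nothing.

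The arguments have several precedents. The closest to Theorem A is VR's Remark 1, which follows Aghion, Bolton, Harris & Jullien [1991] and notes that continuity forces full learning in a two-function example. There the action is perturbed, whereas here it is the perception. The discontinuity of conditioning in general is well known; see Ackerman, Freer & Roy [2019].

As for Theorem B, the limiting myopia of optimal learners goes back to Easley & Kiefer [1988] and Aghion *et al.* The telescoping sum I use is a variant of one in Rosenberg, Solan & Vieille [2010, Theorem 2.1]. The idea of testing a slope at negligible cost is due to Aghion *et al.*, and VR uses it too.

Section 2 recalls the static model and Section 3 treats learning. Section 4 adds a short explicit proof of VR's revealed-preference theorem, for complete relations. Proofs are in the Appendix.

## 2. THE STATIC MODEL

Actions lie in $\mathbb X\subseteq\mathbb R^m$, and the choice set $\Gamma\subseteq\mathbb X$ is nonempty and compact. Outcomes lie in $[0,1]$. The utility $V$ is continuous, increasing and strictly concave, normalized by $V(0)=0$ and $V(1)=1$. Since $V$ is a homeomorphism of $[0,1]$, an outcome function $\psi$ can be identified with its *payoff function* $u=V\circ\psi$. The true functions are $\hat\psi$ and $\hat u$.

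From a status quo $x$, the outcome of $y$ is perceived as a distribution $F(y,d(x,y))$. The diversity $d\ge0$ is symmetric and vanishes exactly on the diagonal. The distribution $F(y,0)$ is concentrated on $\hat\psi(y)$, and $F(y,d)$ strictly worsens with $d$ in the sense of second-order stochastic dominance. The perceived payoff $U_x(y)=\int V\,dF(y,d(x,y))$ therefore satisfies

$$U_x(y)\le \hat u(y),\qquad U_x(x)=\hat u(x). \tag{1}$$

**Definition 1:** *An action $x\in\Gamma$ is **q-optimal** ($x\in X^*$) if $U_x(y)\le\hat u(x)$ for all $y\in\Gamma$. It is **s-optimal** ($x\in X^{**}$) if it maximizes $\hat u$ on $\Gamma$.*

By (1), $X^{**}\subseteq X^*$.

One specification will serve in all the constructions below. If $\hat u>0$, let $F(y,d)$ give the outcome $\hat\psi(y)$ with probability $e^{-d}$, and the outcome $0$ otherwise. This meets the requirements above, and

$$U_x(y)=e^{-d(x,y)}\,\hat u(y). \tag{2}$$

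## 3. LEARNING DYNAMICS

Let $\Xi\ni\hat u$ be a Borel set of continuous functions $\mathbb X\to[0,1]$, with the supremum norm. VR defines $\Xi$ to contain all such functions. Perceptions form the space $\Lambda$ of Borel probability measures on $\Xi$, with the weak topology. Write $[u]$ for the point mass at $u$.

A learning mechanism is a map $L:\Lambda\times\mathbb X\times\Xi\to\Lambda$. Actions $x_1,x_2,\dots$ generate the perceptions $\lambda_t=L(\lambda_{t-1},x_t,\hat u)$. The assumptions keep VR's numbering.

**(A.1)** *If $u\in\operatorname{supp}\lambda$, then $L(\lambda,x,u)$ gives probability one to $\{v:v(x)=u(x)\}$.*

**(A.2)** *The start $(x_0,\lambda_0)\in\Gamma\times\Lambda$ has $\hat u\in\operatorname{supp}\lambda_0\subseteq\{v:v(x_0)=\hat u(x_0)\}$. Along any sequence of actions, for all $t\ge0$ and all $y$, the outcome distribution of $y$ under $\lambda_t$ weakly second-order dominates $F(y,d(x_t,y))$.*

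**(A.3)** *$L$ is continuous.*

**(A.4)** *For all $\lambda$ and $x$, $\int L(\lambda,x,u)\,d\lambda(u)=\lambda$ as measures.*

Here (A.1) is the part of VR's first axiom that concerns the latest observation. It applies whatever the current perception and the true function (but see Remark 1). A start is *tabula rasa* if the two distributions in (A.2) coincide at $t=0$. VR's statement of (A.2) requires this, while his definition of the limit set asks only for dominance. I follow the latter, but Theorem A and Examples 1 and 2 hold under either convention.

As in VR's Appendix, optimality is expressed by the Bellman equation, here in per-period units:

$$W(\lambda)=\max_{x\in\Gamma}\int\big[(1-\delta)u(x)+\delta\,W(L(\lambda,x,u))\big]\,d\lambda(u),\qquad 0\le\delta<1. \tag{3}$$

For separable $\Xi$, the contraction principle gives a unique continuous solution $W:\Lambda\to[0,1]$. In Theorem A the solution is explicit and separability is not needed. A path is *optimal* if each $x_t$ attains the maximum in (3) at $\lambda_{t-1}$. The set $\eta^*$ collects the limit points of optimal action paths from all starts satisfying (A.2).

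**Definition 2:** *$\Xi$ is **rich** if $(1-\varepsilon)u+\varepsilon c\in\Xi$ for all $u\in\Xi$ and all constants $\varepsilon,c\in[0,1]$.*

The space of all continuous functions is rich. So is the space of all those satisfying (R), because mixing with a constant preserves differentiability and quasi-concavity.

**Theorem A:** *Assume (A.1), (A.3) and (A.4), and let $\Xi$ be rich. Then $L(\lambda,x,u)=[u]$ for all $\lambda,x,u$. For every $\delta\in[0,1)$ and every start, the limit points of optimal paths are exactly the points of $X^{**}$. In particular,*

$$\eta^*=X^{**}\subseteq X^*.$$

The intuition is that any perception can be changed slightly so that $u$ has positive weight and is the only candidate with payoff $u(x)$ at $x$. Observing that payoff then identifies $u$. Continuity carries this conclusion back to the original perception.

Now let $\Xi$ be separable, but not necessarily rich. Axiom (A.4) makes perceptions a martingale under the agent's own forecast, so that forecast must be specified.

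Fix $\lambda_0$ and a Borel rule $g:\Lambda\to\Gamma$ attaining the maximum in (3). At each date $t\le T$, set $x_t=g(\lambda_{t-1})$, draw $v_t$ from $\lambda_{t-1}$, and set $\lambda_t=L(\lambda_{t-1},x_t,v_t)$. Finally, draw $u$ from $\lambda_T$. By (A.4), the laws of $(u,\lambda_1,\dots,\lambda_T)$ are consistent as $T$ varies. Kolmogorov's extension theorem gives a law $P$ on *histories* $(u,\lambda_1,\lambda_2,\dots)$ such that

$$P(u\in\cdot\mid\lambda_1,\dots,\lambda_t)=\lambda_t. \tag{4}$$

The *true history* is the one with $u=\hat u$ and $\lambda_t=L(\lambda_{t-1},x_t,\hat u)$ for all $t$.

To state the regularity condition, call a *shift* any continuous map $(s,x)\mapsto\gamma_s(x)$ from $[0,1]\times\Gamma$ to $\Gamma$ with $\gamma_0(x)=x$ and with $\partial_s\gamma$ continuous. A point $x$ is *stationary* for $u$ if $\partial_s u(\gamma_s(x))\le0$ at $s=0$ for every shift. This is the usual first-order condition when $\Gamma$ is a smooth manifold (use flows of vector fields) or a convex set (use $\gamma_s(x)=x+s(y-x)$).

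**(R′)** *(1) Every $u\in\Xi$ is continuously differentiable, and its Lipschitz constant $K(u)$ on $\Gamma$ is $\lambda_0$-integrable. (2) Every stationary point of $\hat u$ maximizes $\hat u$ on $\Gamma$.*

VR's argument uses clause (2) at its equation (44). At (48) it differentiates under an integral, a step that clause (1) justifies.

**Theorem B:** *Assume (A.1)–(A.4), let $\Xi$ be separable, and fix $\lambda_0$ and $g$ as above. There is a $P$-null set $N$, not depending on $\hat u$, $F$ or $d$, such that if the true history lies outside $N$:*

*(a) every limit point of $(x_t)$ belongs to $X^*$;*

*(b) if $\delta>0$ and (R′) holds, every limit point belongs to $X^{**}$.*

*Conversely, $X^{**}\subseteq\eta^*$. If $\delta=0$, then $\eta^*$ also contains every $x_0\in X^*$ that has a tabula rasa start with $L(\lambda_0,x_0,\hat u)=\lambda_0$.*

The true history lies outside $N$ whenever the agent assigns it positive probability. If $L$ is Bayesian conditioning on some observation, it lies outside $N$ for $\lambda_0$-almost every $\hat u$.

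The proof rests on the fact that the agent can always settle on one action forever:

$$W(\lambda)\ge\int u(y)\,d\lambda(u)\qquad\text{for all }y\in\Gamma. \tag{5}$$

Her value is therefore at least her latest payoff. The expected gaps between the two telescope, so the gap tends to zero. Parts (a) and (b) follow because this gap bounds the gain from switching actions and the gain from testing a slope.

**Remark 1: A narrower reading of (A.1)**

Suppose (A.1) is imposed only on perceptions that are sure of the payoff at some status quo $x_0$. For such $\lambda$ and $u\in\operatorname{supp}\lambda$, the proof of Theorem A works with $c=u(x_0)$ whenever $u(x)\ne u(x_0)$. By continuity in $x$, we get $L(\lambda,x,u)=[u]$ unless $u$ is constant near $x$. So $\eta^*=X^{**}$ still holds for rich $\Xi$, provided $\hat u$ is nowhere locally constant.

The following examples show why the original statement has to be amended. All use (2), and functions are listed by their values.

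**Example 1: Assertion (i) fails on the original space**

Let $\mathbb X=\Gamma=\{0,1\}$, let $\Xi$ contain all functions, and put $L(\lambda,x,u)=[u]$. Take $\hat u=(\frac12,\frac34)$ and $d(0,1)=\log2$. The axioms hold, and equal weights on $\hat u$ and $u'=(\frac12,0)$ give a tabula rasa start at $0$. Since $U_0(1)=\frac38<\frac12$, we have $X^*=\{0,1\}$. But $\eta^*=\{1\}$, even when $\delta=0$.

**Example 2: For restricted families, (R) does not give (ii)**

Keep these data and this start, but let $\Xi=\{\hat u,u'\}$, $L(\lambda,0,u)=\lambda$, $L(\lambda,1,u)=[u]$ and $\delta=\frac14$. The axioms hold. So does (R), since the payoffs are affine and $\Gamma$ is a zero-dimensional manifold. In (3), action $1$ is worth

$$\tfrac34\cdot\tfrac38+\tfrac14\cdot\tfrac58=\tfrac7{16}<\tfrac12\le W(\lambda_0).$$

The agent stays at $0\notin X^{**}$, and the true history has probability $\frac12$. Some change in (R) is thus necessary, although I do not claim that (R′) is the weakest possible one.

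**Example 3: For restricted families, the null set cannot be dropped**

Let $\mathbb X=\Gamma=\{0,1,2\}$, $\delta=\frac12$ and $x_0=0$. Let $\lambda_0$ be uniform on $\Xi=\{\hat u,u_+,u_-\}$. All three functions pay $0.73$ at action $0$ and $0.75$ at action $1$. At action $2$ they pay $\frac12$, $1$ and $0$ respectively. Put $L(\lambda,1,u)=\lambda$, $L(\lambda,2,u)=[u]$ and, with $p=\lambda(\{\hat u\})$,

$$L(\lambda,0,\hat u)=\lambda,\qquad L(\lambda,0,u_\pm)=p[\hat u]+(1-p)[u_\pm].$$

Let $e^{-d}$ be $0.99$ for the pair $\{0,1\}$ and $\frac12$ for the other two pairs. Axioms (A.1), (A.3) and (A.4) follow from the formulas. For (A.2), the only perceptions reached under $\hat u$ are $\lambda_0$ and $[\hat u]$. Both are sure of actions $0$ and $1$, and both give $u(2)\ge\frac12$ probability at least $\frac23$.

At $\lambda_0$, by (5), action $0$ is worth at least

$$\tfrac12(0.73)+\tfrac12\big(\tfrac23\cdot\tfrac34+\tfrac13\cdot\tfrac56\big)>\tfrac34 .$$

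Action $1$ is worth $\frac38+\frac12W(\lambda_0)<W(\lambda_0)$, and action $2$ is worth $\frac23$. So the agent plays $0$ forever, waiting for news that never comes. Yet $U_0(1)=0.7425>0.73$, so $0\notin X^*$. This happens even though $\hat u$ keeps weight $\frac13$ at every date.

## 4. REVEALED PREFERENCE

Formula (2) also gives an explicit proof of VR's Theorem 3. A *pattern of behavior* selects a subset of each member of a family of choice sets. It is *q-rational* if these subsets are the q-optimal sets for some $V$, $d$ and $F$ as in Section 2. No continuity of $\hat u$ or compactness of the choice sets is required here. A relation $R$ *rationalizes* the pattern if the subset selected from each $\Gamma$ is $\{x\in\Gamma:xRy\text{ for all }y\in\Gamma\}$.

**Theorem C:** *A pattern is q-rational if and only if it is rationalized by a complete relation whose strict part $\succ$ is weakly representable, meaning that $x\succ y$ implies $w(x)>w(y)$ for some real function $w$.*

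Such a relation is automatically acyclic. Completeness, which VR's statement leaves implicit, cannot be omitted: the identity relation selects nothing from a pair, while every pair has a q-optimal element.

The proof uses the familiar representation of acyclic relations by pair-dependent thresholds; see Abbas & Vincke [1993] and the survey by Aleskerov, Bouyssou & Monjardet [2007]. Under (2), the diversity $d$ is the threshold.

## APPENDIX

**Proof of Theorem A:**

Fix $\lambda,x,u$ and a constant $c\in[0,1]$ with $c\ne u(x)$. Put $H=\{v:v(x)=u(x)\}$. For $0<\varepsilon<1$, let $\mu_\varepsilon$ be the law of $(1-\varepsilon)v+\varepsilon c$ when $v$ has law $\lambda$. For each $v$, this mixture lies in $H$ for at most one $\varepsilon$. Hence $\mu_\varepsilon(H)=0$ for all but countably many $\varepsilon$. For such $\varepsilon$, put

$$\lambda^\varepsilon=\varepsilon[u]+(1-\varepsilon)\mu_\varepsilon .$$

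By (A.4), $\varepsilon L(\lambda^\varepsilon,x,u)\le\lambda^\varepsilon$, so $L(\lambda^\varepsilon,x,u)$ gives no mass to $H\setminus\{u\}$. By (A.1), it gives full mass to $H$. It therefore equals $[u]$. As $\varepsilon\to0$, bounded convergence gives $\lambda^\varepsilon\to\lambda$, and (A.3) yields $L(\lambda,x,u)=[u]$.

The continuation term in (3) is now independent of $x$, and

$$W(\lambda)=(1-\delta)\max_{x\in\Gamma}\int u(x)\,d\lambda+\delta\int\max_\Gamma u\,d\lambda.$$

Since $\lambda_t=[\hat u]$ for $t\ge1$, the optimal actions at every date $t\ge2$ are exactly the points of $X^{**}$. This set is closed, and any of its points may be repeated forever. Finally, $X^{**}\subseteq X^*$ by (1). ∎

**Proof of Theorem B:**

To verify (5), fix $y$ and let $b=\inf_\lambda\{W(\lambda)-\int u(y)\,d\lambda\}$. Taking $x=y$ in (3) and using (A.4) gives $b\ge\delta b$. Hence $b\ge0$.

*Step 1: The gap vanishes.* Under $P$, write $r_t=u(x_t)$ and $D_t=W(\lambda_t)-r_t$. By (A.1) and (4), $r_\tau$ is almost surely determined by $\lambda_1,\dots,\lambda_\tau$. So for $t\ge\tau\ge1$, the perception $\lambda_t$ is sure that $x_\tau$ pays $r_\tau$, and (5) gives

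$$r_t+D_t\ge r_\tau. \tag{6}$$

In particular, $D_t\ge0$. Taking expectations in (3) gives

$$(1-\delta)\,E D_t=E\,W(\lambda_t)-E\,W(\lambda_{t-1}).$$

Thus $\sum_tED_t\le1/(1-\delta)$, so $D_t\to0$ in mean and almost surely. By (6), $r_t\to\sup_\tau r_\tau$ almost surely.

Also, $\lambda_t$ converges almost surely to $\tilde\lambda=P(u\in\cdot\mid\lambda_1,\lambda_2,\dots)$. This is Lévy's theorem, $E[f\mid\mathcal F_t]\to E[f\mid\mathcal F_\infty]$, applied through (4) to a countable family of bounded continuous functions that determines weak convergence. Put the exceptional histories of this step in $N$.

*Step 2: Part (a).* On the true history, let $x_t\to\tilde x$ along a subsequence, and put $\lambda_t'=L(\lambda_{t-1},\tilde x,\hat u)$. By (A.3), both $\lambda_t'$ and $\lambda_t$ tend to $L(\tilde\lambda,\tilde x,\hat u)$ along that subsequence. Apply (A.2) to the actions $x_1,\dots,x_{t-1},\tilde x$, and then apply (5). For every $y\in\Gamma$,

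$$U_{\tilde x}(y)\le\lim\int u(y)\,d\lambda'_t=\lim\int u(y)\,d\lambda_t\le\lim\,(r_t+D_t)=\hat u(\tilde x).$$

*Step 3: Part (b).* Assume $\delta>0$ and clause (1) of (R′). Fix a shift and put

$$q_s(u,x)=\frac{u(\gamma_s(x))-u(x)}{s},\qquad q_0=\lim_{s\downarrow0}q_s,\qquad \rho_s(u)=\max_{x\in\Gamma}|q_s-q_0|.$$

Uniform continuity of $\partial_su(\gamma_s(x))$ gives $\rho_s(u)\to0$. Since $\rho_s\le2K\max|\partial_s\gamma|$, we also have $E\rho_s\to0$. Let $h(a)=\min\{1,\max\{a,0\}\}$.

Suppose that the agent, holding $\lambda_t$, tries $\gamma_\varepsilon(x_t)$. Almost surely, her next perception $\lambda'$ is sure of that action's payoff, by (A.1), and is still sure that $x_t$ pays $r_t$, by (A.4). So $h(q_\varepsilon)$, evaluated at $x_t$, is $\lambda'$-almost surely a constant $p\in[0,1]$. Averaging (5) over $y=\gamma_s(x_t)$ and $y=x_t$, with weights $p$ and $1-p$, gives

$$W(\lambda')\ge r_t+s\int h(q_\varepsilon)\,q_s\,d\lambda'.$$

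Insert this in (3), apply (A.4), and let $\varepsilon\to0$ with $s$ fixed. By bounded convergence,

$$D_t\ge\delta s\int h(q_0)\,q_s\,d\lambda_t .$$

Now $h(q_0)^2\le h(q_0)q_0\le h(q_0)q_s+\rho_s$. Taking expectations and using (4),

$$E\big[h(q_0(u,x_t))^2\big]\le\frac{ED_t}{\delta s}+E\rho_s .$$

Letting $t\to\infty$ and then $s\to0$ shows that the left side tends to zero.

Since $C(\Gamma,\mathbb R^m)$ is separable, there are shifts $\gamma^1,\gamma^2,\dots$ whose initial velocity fields are dense among those of all shifts. Define

$$\Phi(u,x)=\sum_j2^{-j}\,h(q^j_0(u,x))^2 .$$

This function is continuous in $x$ and vanishes exactly at the stationary points of $u$. By the preceding bound, $E\,\Phi(u,x_t)\to0$. Fatou's lemma then gives $\liminf\Phi(u,x_t)=0$ almost surely. Add the exceptional histories to $N$.

On a true history outside $N$, compactness now yields a limit point that is stationary for $\hat u$. It is s-optimal by clause (2) of (R′). Since $r_t$ converges, all limit points have the same payoff, so all of them are s-optimal.

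*Step 4: The converses.* By (A.4), the perception $[\hat u]$ never changes. It therefore provides a start satisfying (A.2), from which repeating any s-optimal action is optimal. Next, let $\delta=0$ and let $(x_0,\lambda_0)$ be as in the last sentence of the theorem. Then $\int u(y)\,d\lambda_0=U_{x_0}(y)$ is maximized at $x_0$, and playing $x_0$ leaves $\lambda_0$ unchanged. Repeating $x_0$ is thus optimal. ∎

**Proof of Theorem C:**

Given a q-rational pattern, follow VR in defining $xRy$ by $U_x(y)\le\hat u(x)$. This relation rationalizes the pattern. By (1), $\hat u(x)\ge\hat u(y)$ implies $xRy$. Hence $R$ is complete and $\hat u$ weakly represents $\succ$.

Conversely, take $R$ and $w$, and transform $w$ monotonically so that its values lie in $(-1,0)$. Use (2) with $V(\omega)=\sqrt\omega$ and $\hat u=e^w$. For $x\ne y$, let $d(x,y)=\frac12|w(x)-w(y)|$ if the pair is strictly ranked, and $d(x,y)=1$ otherwise. Then

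$$U_x(y)>\hat u(x)\iff w(y)-w(x)>d(x,y)\iff y\succ x\iff\text{not }xRy,$$

where the last equivalence uses completeness. The q-optimal sets are therefore those selected by $R$. ∎
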